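\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathcal{V}}}
\newcommand{\Lap}{\mathcal{L}}
\allowdisplaybreaks

\title{Distributed Prescribed-Time Observers for Lipschitz-Coupled Integrator Chains: Exact Solvability and Doubly Exponential Worst-Case Noise Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed state estimation for integrator chains with globally Lipschitz couplings of arbitrary pattern. Each sensor measures the first state of one chain, and the communication digraph may switch arbitrarily while staying strongly connected. We prove that all noise-free systems with a given pattern admit a prescribed-time observer if and only if the pattern satisfies a zero forcing condition. Linear output injection and consensus then suffice, with explicit gains that do not depend on the Lipschitz constants. When noise, disturbances, couplings and initial errors have known bounds, the same architecture with bounded gains attains an error given by a fixed-point equation on the pattern. If the integrators are vector-valued, of dimension at least two, no estimator, even a centralized one, improves the worst case of this error by more than a factor independent of those bounds and of the deadline. The resulting power of the Lipschitz constant is the value of a controlled random walk. For $n$ integrators it is at most $n-1$ with one sensor, but its maximum over all solvable patterns is $3^{(1+o(1))n/3}$. Doubly exponential noise amplification can be unavoidable already with scalar integrators and two sensors.
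\end{abstract}

\section{Introduction}
A distributed observer reconstructs the state of a system at every node of a network in which no single sensor provides enough information. For linear systems, joint observability and strong connectivity suffice \cite{WangMorse}, and switching graphs have also been treated \cite{WangLiuMorse,Koo}. For nonlinear systems, de~Heij, Niazi, Johansson and Ahmed \cite{deHeij} combined consensus with the diverging gains of \cite{Holloway} to obtain convergence at a deadline chosen by the user. Their plant is a block-triangular cascade of integrator chains, and their gains come from matrix inequalities. Among the problems they leave open are wider system classes, measurement noise, model uncertainty and time-varying graphs.

Behind these problems lie two questions about the high-gain method itself. For which couplings between the chains does it work? And how much of its sensitivity to noise is unavoidable? With one output, the natural class is the triangular one \cite{GHO,GK}, and a well-tuned high-gain differentiator has the optimal order of error \cite{Vasiljevic}. With several outputs, various sufficient conditions are known. They use a block-triangular order, or scaling exponents that grow by a constant step along each chain \cite{BH,Shim,HBB,Farza}. Limitations of diverging gains are studied in \cite{Aldana,AbdelAal}. We know of no result, even for centralized estimation, that determines the admissible coupling patterns together with the best possible accuracy.

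In this paper, we keep the observer architecture of \cite{deHeij} and allow globally Lipschitz couplings of any pattern, over digraphs that are strongly connected at each instant. There are three results.
\begin{enumerate}
\item A pattern admits prescribed-time estimation for all its noise-free systems exactly when it is \emph{forcing}, a property checked by a coloring rule. One set of gains, all pure powers of the usual blow-up function, then serves every system with that pattern (Theorem~\ref{thm:solv}).
\item Under known bounds on noise, disturbances, couplings and initial errors, we bound the error of every state at every time after the deadline. The gains are bounded and nonincreasing. For integrators of dimension $p\ge2$ and a large enough bound on the initial error, the result is minimax optimal among all estimators, up to a factor independent of these bounds and of the deadline (Theorem~\ref{thm:noise}).
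\item With a common large Lipschitz constant $\gamma$ and no disturbance, this error is of order $\gamma^{m}$ times the noise level. We find the exact exponential growth rate of the largest possible $m$ in the number of integrators. We also exhibit scalar systems with two sensors for which every estimator amplifies noise doubly exponentially (Theorem~\ref{thm:worst}).
\end{enumerate}
The last effect has no single-output counterpart. It arises because different parts of one chain can hide errors at different frequencies. The observer must answer with several time scales inside each chain.

Several ingredients are known. Zero forcing characterizes strong structural controllability and observability of linear networks \cite{Monshizadeh}; see \cite{Reissig} for the time-varying case. Our necessity argument is the usual one from that theory. The change of error coordinates is of the kind used in recursive observer design \cite{GK,ShimSeo}, and scalings with unequal steps appear in \cite{Krishnamurthy}. The fixed-point lemma is a standard fact on stochastic shortest paths \cite{Bertsekas}, and the consensus lemma follows familiar positivity arguments \cite{Moreau}. We prove everything that we use.

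\section{Preliminaries}
\textit{Notations:}
The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum absolute row sum of a matrix. For a finite family $e$ of vectors in $\R^p$, $|e|$ is the largest of their norms. In $\R^N$, $\mathbf 1$ is the vector of ones, $\mathbf e_i$ is the $i$th unit vector, and $E_i=\mathbf e_i\mathbf e_i^\top$. The imaginary unit is $\jmath$. Differential equations are understood in the sense of Carath\'eodory.

\textit{Graph theory:}
The communication digraph $\mathcal G(t)$ has nodes $1,\dots,N$ and weights $a_{jl}(t)\ge0$, with $a_{jj}=0$. Node $j$ hears node $l$ when $a_{jl}(t)>0$. The Laplacian acts by $(\Lap(t)\xi)^j=\sum_l a_{jl}(t)(\xi^j-\xi^l)$, also when the entries $\xi^j$ lie in $\R^p$. The digraph is strongly connected if every nonempty proper set of nodes has a member that is heard by a node outside the set.

\section{System Definition}
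Consider $N$ chains of lengths $n_1,\dots,n_N$. Their \emph{vertices} form the set
\[
\V=\{(i,k):1\le i\le N,\ 1\le k\le n_i\},\qquad n=n_1+\dots+n_N .
\]
The vertices $(i,1)$ are called \emph{measured}. Adding the \emph{terminal} vertices $(i,n_i+1)$ to $\V$ gives $\Vb$. For $u=(i,k)$, write $u^\pm=(i,k\pm1)$. Each $u\in\V$ carries a state $x_u\in\R^p$, with $p\ge1$. States, estimates and errors are zero at terminal vertices by convention. The system is
\begin{equation}\label{eq:sys}
\dot x_u=x_{u^+}+\varphi_u(t,x)+d_u(t)\quad(u\in\V),\qquad
y^i=x_{i,1}+\nu_i(t)\quad(i=1,\dots,N).
\end{equation}
The function $\varphi$ is known, and its dependence on $t$ accounts for known inputs. The disturbances $d_u$ and noises $\nu_i$ are unknown, measurable and bounded.

A \emph{pattern} is a family of sets $S_u\subset\V$, $u\in\V$, with $u\in S_u$. It lists the states on which $\varphi_u$ may depend strongly.

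\begin{assumption}\label{as:lip}
The function $\varphi$ is continuous, and there are $\eta\in[0,1)$ and $\gamma_{uw}\ge0$ such that, for all $u,t,x,x'$,
\[
\|\varphi_u(t,x)-\varphi_u(t,x')\|\le\eta\|x_{u^+}-x'_{u^+}\|+\max_{w\in S_u}\gamma_{uw}\|x_w-x'_w\| .
\]
\end{assumption}

\begin{assumption}\label{as:graph}
The weights $a_{jl}(t)$ are measurable, with values in $\{0\}\cup[\underline a,\overline a]$ for some $0<\underline a\le\overline a$, and $\mathcal G(t)$ is strongly connected for every $t$.
\end{assumption}

No dwell time or weight balance is required. The constant $\eta$ allows nonlinear monotone links along the chains.

\begin{definition}[Forcing pattern]
In round $0$, color the measured vertices black. In each later round, color $u^+$ black if all of $S_u$ is already black. The pattern is \emph{forcing} if every vertex eventually becomes black.
\end{definition}

For a forcing pattern, let $\tau(v)$ be the round in which $v\in\Vb$ becomes black. Then
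\begin{equation}\label{eq:rank}
\tau(w)<\tau(u^+)\qquad\text{for all }u\in\V,\ w\in S_u .
\end{equation}
In \cite{deHeij}, $p=1$, $\eta=0$, $S_{(i,n_i)}$ is the union of chains $1,\dots,i$, and $S_u=\{u\}$ otherwise. That pattern is forcing.

\section{Design Problem}
Observer $j$ stores and transmits only its estimate $z^j$ of $x$. For $u=(i,k)\in\V$, it runs
\begin{equation}\label{eq:obs}
\dot z^j_u=z^j_{u^+}+\varphi_u(t,z^j)+1_{\{j=i\}}L_u(t)\,[y^i-z^i_{i,1}]-\kappa(t)\sum_{l=1}^Na_{jl}(t)\,[z^j_u-z^l_u].
\end{equation}
This is the architecture of \cite{deHeij}, with the scalar gains $L_u$ and $\kappa$ left free. The errors are $e^j=x-z^j$, and $e=(e^j_u)_{j,u}$.

\subsection{Scale Equations}
The gains will be read from equations of the following form. The values $V_{i,1}\in\R$ are given, and for $u\in\V$ and $v=u^+$,
\begin{equation}\label{eq:bell}
V_v=\max\Big\{f_u,\ \max_{w\in S_u}(b_{uw}+V_w),\ b_0+\tfrac12(V_u+V_{v^+})\Big\}.
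\end{equation}
Here and below, the last term is omitted when $v$ is terminal. The data $b_0$ and $b_{uu}$ are real, while $f_u$ and the other $b_{uw}$ may also equal $-\infty$.

\begin{lemma}\label{lem:bell}
For a forcing pattern, \eqref{eq:bell} has a unique real solution $V$. Any vector with the same measured values that satisfies \eqref{eq:bell} with $\ge$ (resp., $\le$) in place of equality is at least (resp., at most) $V$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bell}.
\end{proof}

Thus $V$ can be computed by a linear program. We use three instances. The first two depend only on the pattern: $m_{i,1}=h_{i,1}=0$ and, for $v=u^+$,
\begin{align}
m_v&=\max\Big\{1+\max_{w\in S_u}m_w,\ \tfrac12(m_u+m_{v^+})\Big\},\label{eq:m}\\
h_v&=\max\Big\{1+\max_{w\in S_u}h_w,\ 1+\tfrac12(h_u+h_{v^+})\Big\}.\label{eq:h}
\end{align}
Both are nonnegative by Lemma~\ref{lem:bell}, and concave along each chain with increments at least $1$. Let $\bar m$ and $\bar h$ be their maxima over $\Vb$.

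These are the dynamic programming equations of a random walk. A token at $v$ either jumps to a vertex of its choice in $S_{v^-}$, or takes a fair random step along its chain. It must jump at terminal vertices, and it stops at measured ones. Then $m_v$ is the largest expected number of jumps, and $h_v$ is the largest expected number of moves. The proofs do not use this interpretation.

The third instance involves bounds $\|\nu_i(t)\|\le\bar\nu_i$ and $\|d_u(t)\|\le\bar d_u$, where $\bar\nu_i>0$ and $\bar d_u\ge0$, and a horizon $s>0$. Define positive numbers $M_v=M_v(s)$ by $M_{i,1}=\bar\nu_i$ and, for $v=u^+$,
\begin{equation}\label{eq:M}
M_v=\max\Big\{\bar d_u,\ \frac{M_u}{s},\ \max_{w\in S_u}\gamma_{uw}M_w,\ \sqrt{M_uM_{v^+}}\Big\}.
\end{equation}
Taking logarithms gives \eqref{eq:bell}. The square root plays the role of Landau's inequality between a function and its first two derivatives.

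If each of $\bar d_u$, $1/s$ and $\gamma_{uw}$ is multiplied by some factor in $[1,\theta]$, the new solution $M'$ obeys
\begin{equation}\label{eq:scal}
M_v\le M'_v\le\theta^{m_v}M_v .
\end{equation}
Indeed, $M'$ satisfies the old equations with $\ge$. By \eqref{eq:m}, $\theta^{m_v}M_v$ satisfies the new ones with $\ge$. Lemma~\ref{lem:bell} gives both bounds. Uniqueness also shows that
\begin{equation}\label{eq:unif}
M_v(s)=\gamma^{m_v}\bar\nu\qquad\text{if }\ \bar d_u\equiv0,\quad\bar\nu_i\equiv\bar\nu,\quad\gamma_{uw}\equiv\gamma\ge\max\{1,1/s\}.
\end{equation}

\subsection{Prescribed-Time Convergence of the Estimation Error}
Given an initial time $t_0$ and a duration $T>0$, let $\mu(t)=T/(T+t_0-t)$ on $[t_0,t_0+T)$. Note that $\dot\mu=\mu^2/T$.

\begin{definition}[FGUAS \cite{Holloway}]
The error is \emph{fixed-time globally uniformly asymptotically stable} if there is a class $\mathcal{KL}$ function $\beta$ such that $|e(t)|\le\beta(|e(t_0)|,\mu(t)-1)$ on $[t_0,t_0+T)$, for all initial states of the system and the observers.
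\end{definition}

\section{Main Results}
The first theorem identifies the patterns for which the design problem can be solved.

\begin{theorem}\label{thm:solv}
Fix a pattern and $p\ge1$, and let $d=0$ and $\nu=0$. The following are equivalent.
\begin{enumerate}[(i)]
\item The pattern is forcing.
\item For every $T>0$, there are gains that make the error of \eqref{eq:obs} FGUAS for every $\varphi$ and $\mathcal G$ satisfying Assumptions~\ref{as:lip} and~\ref{as:graph}, whatever the constants in these assumptions.
\item For every $\varphi$ satisfying Assumption~\ref{as:lip} with some constants, the difference of any two solutions of \eqref{eq:sys} with identical outputs tends to zero as $t\to\infty$.
\end{enumerate}
Under (i), one can take
\begin{equation}\label{eq:ptgain}
L_{i,k}(t)=\mu(t)^{\,k+2h_{i,k+1}},\qquad\kappa(t)=\max_iL_{i,1}(t).
\end{equation}
Then $|e(t)|\le C_1\exp(-T(\mu(t)-1)/2)\,|e(t_0)|$, where $C_1$ depends only on $T$, the pattern and the constants in the assumptions.
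\end{theorem}

The second theorem concerns accuracy. An \emph{estimator} is any map from the record of all outputs on $[t_0,t_0+T]$ to an estimate of $x(t_0+T)$. It may depend on $\varphi$ and on all the bounds.

\begin{theorem}\label{thm:noise}
Let the pattern be forcing, let $\|\nu_i\|\le\bar\nu_i$ and $\|d_u\|\le\bar d_u$, and let $T>0$.
\begin{enumerate}[(a)]
\item Let $p\ge1$ and let Assumptions~\ref{as:lip} and~\ref{as:graph} hold. There are constants $C$ and $K$, depending only on the pattern, $\eta$, $\underline a$ and $\overline a$, with the following property. Given $R>0$, choose $\sigma\in(0,1]$ with $(\sigma/T)^KR\le\min_i\bar\nu_i$, and use the bounded nonincreasing gains
\begin{equation}\label{eq:ngain}
L_{i,k}(t)=K^{k+h_{i,k+1}}\,\frac{M_{i,k+1}(t-t_0+\sigma)}{\bar\nu_i},\qquad\kappa(t)=\max_iL_{i,1}(t).
\end{equation}
If $|e(t_0)|\le R$, then for all $j$, all $v\in\V$ and all $t\ge t_0+T$,
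\[
\|e^j_v(t)\|\le2CK^{h_v}M_v(t-t_0).
\]
\item Let $p\ge2$. There is a function $\varphi$, linear in $x$ and satisfying Assumption~\ref{as:lip} with $\eta=0$ and the given $\gamma_{uw}$, with the following property. For every $v\in\V$, every estimator has worst-case error at least
\[
\tfrac13\,4^{-m_v}M_v(T)
\]
in $x_v(t_0+T)$, even if it knows that $|x(t_0)|\le\max_{u\in\V}M_u(T)$.
\end{enumerate}
\end{theorem}

For $p\ge2$ and $R\ge\max_uM_u(T)$, the minimax error in $x_v$ is therefore $M_v(T)$, up to factors independent of $T$, $R$, $\gamma_{uw}$, $\bar d_u$ and $\bar\nu_i$. Neither centralization nor nonlinear processing of the outputs improves its order. By \eqref{eq:unif}, $m_v$ is then the exact power of the Lipschitz constant in the noise gain. The third theorem shows how large it can be.

\begin{theorem}\label{thm:worst}
Let $m^*(n)$ be the maximum of $m_v$ over $v\in\V$ and over all forcing patterns with $n$ vertices and any number of chains.
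\begin{enumerate}[(a)]
\item Every forcing pattern with $N=1$ has $m_{1,k}=k-1$.
\item In general, $m^*(n)\le n\,3^{n/3}$ and $\lim_{n\to\infty}m^*(n)^{1/n}=3^{1/3}$.
\item Let $p=1$, $N=2$ and $d=0$, and let $n\ge20$ be a multiple of $10$. There is a forcing pattern with the following property. For all $\gamma\ge3$, $T>0$ and noise bounds $\bar\nu_1=\bar\nu_2=\bar\nu>0$, there is a $\varphi$ satisfying Assumption~\ref{as:lip} with $\eta=0$ and $\gamma_{uw}\equiv\gamma$ for which every estimator has worst-case error, over initial states and noises, at least
\[
\tfrac12\,\bar\nu\,(\gamma/3)^{(3/2)^{n/5}} .
\]
\end{enumerate}
\end{theorem}

Both observers rest on one estimate. It assigns to each vertex a scale $W_v$, which is the error size tolerated there.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:lip} and~\ref{as:graph}, there are $K_0\ge2$ and $C$, depending only on $N,\eta,\underline a,\overline a$, such that the following holds. On an interval $[t_1,t_2)$, let $K(t)\ge K_0$ and $W_v(t)>0$, $v\in\Vb$, be locally Lipschitz. Put $\omega_u=W_{u^+}/W_u$ and $\ell_u=K\omega_u$. Suppose that, for a constant $\lambda\ge0$ and almost all $t$,
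\begin{subequations}\label{eq:cond}
\begin{align}
&W_v\ge K\sqrt{W_{v^-}W_{v^+}}&&(v\in\V\text{ not measured}),\label{eq:ca}\\
&W_{u^+}\ge K\gamma_{uw}W_w&&(u\in\V,\ w\in S_u),\label{eq:cb}\\
&|\dot W_u|/W_u\le\omega_u,\quad|\dot\ell_u|/\ell_u\le\omega_u&&(u\in\V),\label{eq:cc}\\
&K\|d_u\|\le\lambda W_{u^+},\quad\|\nu_i\|\le\lambda W_{i,1}&&(u\in\V,\ 1\le i\le N).\label{eq:cd}
\end{align}
\end{subequations}
Use the gains $L_{i,k}=\ell_{i,1}\cdots\ell_{i,k}=K^kW_{i,k+1}/W_{i,1}$ and $\kappa=\max_iL_{i,1}$. Then $Z(t)=\max_{j,v}\|e^j_v(t)\|/W_v(t)$ satisfies
\begin{equation}\label{eq:key}
Z(t)\le C\Big[Z(t_1)\exp\Big(-\int_{t_1}^t\min_u\omega_u\Big)+\lambda\Big],\qquad t\in[t_1,t_2).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solv}]
(i)$\Rightarrow$(ii). Take $K=\mu$, $W_v=\mu^{2h_v}$ and $\lambda=0$. The gains of Lemma~\ref{lem:key} are then \eqref{eq:ptgain}. By \eqref{eq:h},
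\[
W_v\ge\mu^2\sqrt{W_{v^-}W_{v^+}},\qquad W_{u^+}\ge\mu^2W_w\quad(w\in S_u),\qquad\omega_u\ge\mu^2 .
\]
The logarithmic derivatives of $W_u$ and $\ell_u$ lie in $[0,(1+2\bar h)\mu/T]$. So \eqref{eq:cond} holds from the first time $t_1$ at which
\[
\mu(t_1)\ge\max\{K_0,\ \max_{u,w}\gamma_{uw},\ (1+2\bar h)/T\}.
\]
On $[t_0,t_1]$ the gains are bounded, and Gronwall's inequality gives $|e(t)|\le C'|e(t_0)|$. For $t\ge t_1$, we have $\int_{t_1}^t\mu^2=T(\mu(t)-\mu(t_1))$ and $W_v\ge1$. Hence \eqref{eq:key} gives
\[
|e(t)|\le CC'\mu(t)^{2\bar h}\exp\big(-T(\mu(t)-\mu(t_1))\big)\,|e(t_0)| .
\]
Since $\mu^{2\bar h}\exp(-T\mu/2)$ is bounded, the stated estimate holds on the whole interval.

(ii)$\Rightarrow$(iii). Two solutions with identical outputs drive the same observer trajectory, and both errors tend to zero as $t\to t_0+T$. The solutions therefore agree at $t_0+T$, and afterwards by uniqueness.

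(iii)$\Rightarrow$(i). Suppose that a nonempty set $U\subset\V$ never becomes black. For every $u$ with $u^+\in U$, choose $w\in S_u\cap U$ and set $\varphi_u=-x_w$. Set all other $\varphi_u$ to zero. Fix a nonzero vector in $\R^p$, assign it to all vertices of $U$, and assign zero to the others. This is a nonzero equilibrium with the same outputs as the origin, contrary to (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
(a) Take $K=\max\{K_0,\bar m\}$, $s=t-t_0+\sigma$, $W_v(t)=K^{h_v}M_v(s)$ and $\lambda=1$. The gains of Lemma~\ref{lem:key} are then \eqref{eq:ngain}. Equations \eqref{eq:h} and \eqref{eq:M} give \eqref{eq:ca}, \eqref{eq:cb}, \eqref{eq:cd} and $\omega_u\ge K/s$.

By \eqref{eq:scal}, $\ln M_v$ is a nonincreasing $\bar m$-Lipschitz function of $\ln s$. Thus $\dot W_v/W_v\in[-\bar m/s,0]$ almost everywhere. This gives \eqref{eq:cc} and the monotonicity of the gains.

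Since $\omega_u(t_0)\ge1$, we have $W_{i,k}(t_0)\ge\bar\nu_i$, and so $Z(t_0)\le R/\min_i\bar\nu_i$. For $t\ge t_0+T$, the exponential in \eqref{eq:key} is at most $(\sigma/s)^K\le(\sigma/T)^K$. Hence $Z(t)\le2C$. Finally, $M_v(s)\le M_v(t-t_0)$.

(b) We construct a large solution that the noise can hide. Let $\underline M$ solve \eqref{eq:M} with $s=T$ and with $\bar d_u/4$ and $\gamma_{uw}/4$ in place of $\bar d_u$ and $\gamma_{uw}$. By \eqref{eq:scal},
\[
4^{-m_v}M_v(T)\le\underline M_v\le M_v(T).
\]
The rates $\omega_u=\underline M_{u^+}/\underline M_u$ are at least $1/T$ and are nonincreasing along each chain. Call $u\in\V$ \emph{slow} if $\omega_u=1/T$, and \emph{fast} otherwise. The slow vertices form a final part of each chain, possibly empty.

Identify a plane in $\R^p$ with $\mathbb C$. For $u=(i,k)\in\V$ and $t\in[t_0,t_0+T]$, set
\[
\chi_u(t)=
\begin{cases}
\underline M_u\,\jmath^{\,k}\exp(\jmath\,\omega_ut),&u\text{ fast},\\[2pt]
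\displaystyle\underline M_u\sum_{l=0}^{n_i-k}\frac1{l!}\Big(\frac{t-t_0}{T}\Big)^l,&u\text{ slow},
\end{cases}
\]
and set $\chi=0$ at terminal vertices. Then $\underline M_u\le\|\chi_u(t)\|\le3\underline M_u$ for $u\in\V$.

Consider the residual $\varrho_u=\dot\chi_u-\chi_{u^+}$. It vanishes for slow $u$. For fast $u$, we have $\|\varrho_u\|\le4\underline M_{u^+}$, and the maximum defining $\underline M_{u^+}$ is not attained by $\underline M_u/T$. Choose a term that attains it.
\begin{itemize}
\item If it is the square root, then $\omega_{u^+}=\omega_u$. So $u^+$ is fast and $\varrho_u=0$.
\item If it is $\bar d_u/4$, then $\|\varrho_u\|\le\bar d_u$. Put $d_u=\varrho_u$.
\item If it is $\gamma_{uw}\underline M_w/4$, then $\|\varrho_u(t)\|\le\gamma_{uw}\|\chi_w(t)\|$. Put $\varphi_u(t,x)=\varrho_u(t)\,\chi_w(t)^\top x_w/\|\chi_w(t)\|^2$.
\end{itemize}
Set all remaining $d_u$ and $\varphi_u$ to zero, and freeze the coefficients of $\varphi$ outside the interval. Assumption~\ref{as:lip} holds, and $\chi$ solves \eqref{eq:sys}.

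By linearity, $\pm\chi/3$ are solutions for the admissible disturbances $\pm d/3$. With the admissible noises $\nu_i=\mp\chi_{i,1}/3$, both have identically zero outputs. Both obey the stated bound on the initial state, and their $v$-components are at distance at least $2\underline M_v/3$. Any estimate is wrong by at least $\underline M_v/3$ for one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(a) By \eqref{eq:rank}, $\tau$ increases along the chain, and $S_{(1,k)}$ contains only vertices $(1,l)$ with $l\le k$. Hence $m_{1,k}=k-1$ solves \eqref{eq:m}.

(b) \emph{Upper bound.} Call $v\in\Vb$ a \emph{corner} if it is measured or if $m_v=1+m_w$ for some $w\in S_{v^-}$. Terminal vertices are corners, and $m$ is affine between consecutive corners of a chain. Cut $\V$ into segments, each running from a corner up to, but not including, the next corner. Their lengths sum to $n$.

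Let $q_v=\bar m-m_v\ge0$. If $v$ lies in a segment of length $l$ with first vertex $a$, then affinity gives $q_a\le l\,q_v$. If $a$ is not measured, some $w\in S_{a^-}$ has $q_w=q_a+1$ and $\tau(w)<\tau(a)\le\tau(v)$.

Start from a maximizer $v$ of $m$ over $\V$, for which $q_v\le1$, and repeat the passage $v\to a\to w$. Since $\tau$ decreases, we visit distinct segments, of lengths $l_1,\dots,l_J$, and end at a measured vertex, where $q=\bar m$. Induction gives $\bar m\le J\,l_1\cdots l_J$. Since $l\le3^{l/3}$ for every positive integer $l$, this is at most $n\,3^{n/3}$.

\emph{Lower bound.} We use the following \emph{ladder}. Take $N\ge2$, a multiple $Q>N$ of $N$, and $Q$ segments $(v_{r,0},\dots,v_{r,l-1})$, $r=1,\dots,Q$. Chain $i$ consists of the segments $i,i+N,i+2N,\dots$ in this order. Thus $v_{1,0},\dots,v_{N,0}$ are measured, and $v_{Q+1,0},\dots,v_{Q+N,0}$ denote the terminal vertices. For the last vertex $u$ of segment $r$, the set $S_u$ consists of $u$ and some vertices of segment
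\[
r'=\min\{r+N-1,Q\}.
\]
All other sets are $S_u=\{u\}$. A ladder is forcing, because segment $r+N$ becomes black once all earlier segments are black.

Here let $l=3$ and $S_{v_{r,2}}=\{v_{r,2},v_{r',2}\}$. Let $g_r$ be the value of $m$ at $v_{\min\{r,Q\},2}$. By \eqref{eq:m}, $m_{v_{r,0}}\ge1+g_{r-1}$ for $N<r\le Q+N$. Concavity along the chain gives
\[
g_r\ge\tfrac13m_{v_{r,0}}+\tfrac23m_{v_{r+N,0}}\ge1+\tfrac13g_{r-1}+\tfrac23g_{r+N-1},\qquad N<r\le Q .
\]
Fix $\rho\in(1,3)$ and choose $N$ so large that $\frac13\rho+\frac23\rho^{1-N}\le1$. The sequence $\tilde g_r=\rho^{Q-N}-\rho^{Q-\min\{r,Q\}}$ satisfies
\[
\tilde g_r<1+\tfrac13\tilde g_{r-1}+\tfrac23\tilde g_{r+N-1},\qquad N<r\le Q .
\]
This follows from the choice of $N$ when $r+N-1\le Q$, and from $\rho<3$ otherwise. Therefore the minimum of $g_r-\tilde g_r$ over $r\ge N$ is attained at $r=N$, where it equals $g_N\ge0$. Hence $g_Q\ge\rho^{Q-N}-1$, with $n=3Q$.

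For other $n$, add fewer than $3N$ uncoupled chains of length one. We obtain $\liminf m^*(n)^{1/n}\ge\rho^{1/3}$, and we let $\rho\to3$.

(c) Take the ladder with $N=2$, $l=5$, $Q=n/5$ and $S_{v_{r,4}}=\{v_{r,4},v_{r',3},v_{r',4}\}$. Define
\[
A_1=A_2=0,\qquad A_{r+1}-A_r=5\big[(3/2)^{Q+1-r}-1\big]\quad(2\le r\le Q+1),
\]
and $\sigma_r=(A_{r+2}-A_r)/5\ge0$ for $1\le r\le Q$. Substitution shows that
\begin{equation}\label{eq:lad}
A_{r+2}=1+A_{r'}+3\sigma_{r'},\qquad1\le r\le Q .
\end{equation}
With $\theta=\gamma/3\ge1$, set
\[
\chi_{v_{r,k}}(t)=\bar\nu\,\theta^{A_r+k\sigma_r}\cos\big(\theta^{\sigma_r}(t-t_0-T)+k\pi/2\big),\qquad 1\le r\le Q,\quad0\le k\le4 .
\]
The residual $\varrho_u=\dot\chi_u-\chi_{u^+}$ vanishes unless $u=v_{r,4}$, where $|\varrho_u|\le2\bar\nu\theta^{A_{r+2}}$.

Let $D_r(x)=\max\{|x_{v_{r',3}}|,|x_{v_{r',4}}|\}$. The corresponding two components of $\chi$ are in quadrature, so \eqref{eq:lad} gives $D_r(\chi(t))\ge\bar\nu\theta^{A_{r+2}-1}/\sqrt2$. For $u=v_{r,4}$, put
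\[
\varphi_u(t,x)=\varrho_u(t)\,D_r(x)/D_r(\chi(t)),
\]
and let the other $\varphi_u$ vanish. Assumption~\ref{as:lip} holds, since $2\sqrt2\,\theta\le\gamma$. Both $0$ and $\chi$ are solutions, and admissible noise makes both outputs zero. At the deadline, they differ at $v_{3,0}$ by $\bar\nu\theta^{A_3}$. Finally, $A_3=5[(3/2)^{Q-1}-1]\ge(3/2)^Q$ for $Q\ge4$.
\end{proof}

The chains need not be given in advance. Let $\mathcal D$ be a loopless digraph on $\{1,\dots,n\}$. Call $\dot x=F(t,x)$, $x\in\R^n$, a \emph{monotonically coupled network on $\mathcal D$} if $F$ is continuous, is $C^1$ in $x$ with bounded Jacobian, and has the following structure. For $w\ne u$, the derivative $\partial F_u/\partial x_w$ has a fixed sign and is bounded away from zero if $w$ is an in-neighbor of $u$, and it vanishes otherwise. A set of black vertices is \emph{zero forcing} if all vertices become black under this rule: a black vertex with exactly one white in-neighbor turns that neighbor black.

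\begin{corollary}
Let the $N$ sensors measure distinct coordinates without noise, and let Assumption~\ref{as:graph} hold. Every monotonically coupled network on $\mathcal D$ admits a distributed observer with FGUAS error, made of a copy of $F$, linear output injection and consensus, if and only if the measured coordinates form a zero forcing set.
\end{corollary}
\begin{proof}
Fix a complete sequence of colorings, and let $u^+$ be the vertex colored by $u$, if any. This divides the vertices into $N$ chains. Let $S_u$ consist of $u$ and its in-neighbors other than $u^+$. This pattern is forcing. Multiply the coordinates by nonzero constants, successively along each chain, so that $\partial F_u/\partial x_{u^+}\in[1-\eta,1]$ for some $\eta<1$. Theorem~\ref{thm:solv} then applies with $\varphi_u=F_u-x_{u^+}$.

Conversely, suppose the coloring stops with a white set $U\ne\emptyset$. Each black vertex has either no in-neighbor in $U$ or at least two. We can thus choose a linear network on $\mathcal D$ whose rows all sum to zero over $U$, using the free diagonal for the rows in $U$. The indicator vector of $U$ is an equilibrium with zero outputs.
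\end{proof}

\begin{remark}[The block-triangular case]
For the pattern of \cite{deHeij}, substitution in \eqref{eq:m} gives $m_{i,k}=(k-1)\max_{j\le i}n_j/n_i$. The steps are the same in all chains exactly when $n_1\le\dots\le n_N$. Without this ordering, the estimate in \cite[Lemma~1]{deHeij} can fail. For $n_1=2$, $n_2=1$ and $\varphi_2=x_{12}$ in the notation of that paper, its left side is unbounded in $\mu$ for a fixed scaled error. Our proofs do not use that lemma.
\end{remark}

\begin{remark}[Time variation]
The lower bound in Theorem~\ref{thm:noise}(b) does not need a large $\partial\varphi/\partial t$ when the noise is small. Let $\bar d_u\equiv0$ and $\bar\nu_i\equiv\bar\nu$, and use $\varphi_u=\frac13\varrho_u(t)\min\{1,3\|x_w\|/\underline M_w\}$ in the proof. The Lipschitz bounds in $x$ still hold, and $0$ and $\chi/3$ are solutions. So half of the stated bound remains valid. The rates $\omega_u$ do not depend on $\bar\nu$, and hence $\partial\varphi/\partial t=O(\bar\nu)$.
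\end{remark}

\section{Numerical Example}
Consider two chains of length six, in which each $\varphi_u$ may depend on $x_u$. Allow only three further couplings:
\[
\dot x_{1,3}=x_{1,4}+\varphi_{1,3}(t,x_{1,3},x_{2,3}),\quad
\dot x_{2,3}=x_{2,4}+\varphi_{2,3}(t,x_{2,3},x_{1,6}),\quad
\dot x_{1,6}=\varphi_{1,6}(t,x_{1,6},x_{2,6}).
\]
This is the ladder with $N=2$, $l=3$ and $Q=4$. It is forcing, so Theorem~\ref{thm:solv} provides a prescribed-time observer.

The system is not block triangular in either order. Scaling exponents with constant steps $\delta_1,\delta_2>0$ along the two chains do not apply either. Requiring the exponent of each $w\in S_u$ to be at most that of $u^+$ would give both $3\delta_1\le\delta_1+\delta_2$ and $3\delta_2\le\delta_1+\delta_2$.

The solution of \eqref{eq:m}, which can be checked by hand, is
\[
\begin{array}{c|cccccc|c}
k&1&2&3&4&5&6&7\\\hline
m_{1,k}&0&7&14&21&25&29&33\\
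m_{2,k}&0&10&20&30&31&32&33
\end{array}
\]
In the setting of \eqref{eq:unif}, the gains \eqref{eq:ngain} settle at constant multiples of $\gamma^{m_{i,k+1}}$. Chain $1$ uses the two rates $\gamma^7$ and $\gamma^4$, and chain $2$ uses $\gamma^{10}$ and $\gamma$.

For $p\ge2$, the optimal error in $x_{2,6}$ has order $\gamma^{32}\bar\nu$. Without the three couplings it would be $\gamma^5\bar\nu$, and a single chain of twelve integrators would give only $\gamma^{11}\bar\nu$. For $\gamma=8$, Theorem~\ref{thm:noise}(b) gives a system with this pattern on which every estimator amplifies noise by at least $2^{32}/3>10^9$.

\begin{remark}[Implementation]
The diverging gains \eqref{eq:ptgain} are meant for exact measurements. With noise, the schedule \eqref{eq:ngain} should be used. It starts high in order to forget the initial error and then decreases, so it needs neither saturation nor resets.
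\end{remark}

\section{Conclusion}
For integrator chains with globally Lipschitz couplings, a zero forcing condition decides whether all systems with a given pattern can be observed. When it holds, linear output injection and consensus achieve prescribed-time convergence from exact measurements over switching strongly connected digraphs. Under known uncertainty bounds, the same architecture has the minimax order of accuracy for vector-valued integrators. The unavoidable noise amplification can be doubly exponential in the system order, even with two scalar sensors.

Some limitations remain. For $p=1$, we prove the solvability criterion, the upper bound and the doubly exponential example, but not a matching lower bound for every pattern. The factors separating the two bounds in Theorem~\ref{thm:noise} depend on the pattern and can themselves be very large. As in \cite{deHeij}, the observers share a clock and communicate without noise or delay.

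\appendices

\section{Proof of Lemma~\ref{lem:bell}}\label{app:bell}
Let $\mathcal T$ be the map defined by the right side of \eqref{eq:bell}, acting on vectors with the given measured values. Put $g_v=1-2^{-\tau(v)}$. This is zero at measured vertices and positive elsewhere. For $v=u^+$, \eqref{eq:rank} gives $g_w<g_v$ for all $w\in S_u$. It also gives $g_u\le1-2\cdot2^{-\tau(v)}$. If $v$ is not terminal, then $g_{v^+}<1$, and so $\frac12(g_u+g_{v^+})<g_v$.

There are finitely many such inequalities, so they remain true with $\theta g_v$ on the right for some $\theta<1$. Hence $\mathcal T$ is a $\theta$-contraction for the distance $\max_v|V_v-V'_v|/g_v$, taken over unmeasured $v$. It has a unique fixed point $V$, which attracts all iterates. Since $\mathcal T$ is monotone, $V'\ge\mathcal TV'$ implies $V'\ge\mathcal T^kV'\to V$. The other comparison is symmetric.\hfill$\square$

\section{A Consensus Estimate}
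\begin{lemma}\label{lem:cons}
Under Assumption~\ref{as:graph}, there is $c\in(0,1]$, depending only on $N,\underline a,\overline a$, with the following property. Let $\ell$ and $\kappa$ be continuous, with $0\le\ell\le\kappa$ and $\kappa>0$. For every $i$, the transition matrix $\Phi$ of $\dot\xi=-(\kappa\Lap+\ell E_i)\xi$ is entrywise nonnegative and satisfies
\[
\|\Phi(t,s)\|_\infty\le\min\Big\{1,\ 2\exp\Big(-c\int_s^t\ell\Big)\Big\},\qquad t\ge s .
\]
\end{lemma}
\begin{proof}
Rescale time so that $\kappa=1$ and $\ell\le1$. This preserves $\int\ell$. The system matrix has nonnegative off-diagonal entries and nonpositive row sums. Hence $\Phi\ge0$ and $\|\Phi\|_\infty\le1$.

Let $D=N\overline a+1$ and $\psi(t)=\exp(D(t-r))\Phi(t,r)\mathbf e_i$. Then $\dot\psi_j\ge\sum_la_{jl}\psi_l\ge0$. Suppose that at some time $\psi_l\ge\theta$ on a nonempty proper set $J$ of nodes. Strong connectivity gives $\sum_{j\notin J}\dot\psi_j\ge\underline a\theta$ from then on. One time unit later, some further node has $\psi_j\ge\underline a\theta/N$. Starting from $J=\{i\}$ and $\theta=1$, we obtain
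\[
\Phi(t,r)\mathbf e_i\ge c_1\mathbf 1\quad\text{for }N\le t-r\le2N,\qquad c_1=\min\{1,\underline a/N\}^N\exp(-2ND).
\]
Since $\partial_r\Phi(t,r)\mathbf 1=\ell(r)\Phi(t,r)\mathbf e_i$, it follows that
\[
\|\Phi(s+2N,s)\|_\infty\le1-c_1\int_s^{s+N}\ell\le\exp\Big(-c_1\int_s^{s+N}\ell\Big).
\]
Cut $[s,t]$ into windows of length $N$ and a remainder. Keep the windows that are followed by a full window. The integral of $\ell$ over them is at least $\int_s^t\ell-2N$, and either the odd or the even ones carry at least half of it. Apply the last inequality to each window of that parity together with its successor. This yields
\[
\|\Phi(t,s)\|_\infty\le\exp(c_1N)\exp\Big(-\frac{c_1}2\int_s^t\ell\Big).
\]
As $c_1N\le N\exp(-2N)<\ln2$, we can take $c=c_1/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Take $c$ from Lemma~\ref{lem:cons}. Choose $\epsilon\in(0,\min\{c,1/2\})$ so small that
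\begin{equation}\label{eq:eps}
\max\Big\{\frac{\eta+7\epsilon}{1-\epsilon},\ \frac{8\epsilon}{c-\epsilon}\Big\}\le(1-\epsilon)\frac{1+\eta}2,
\end{equation}
and set $K_0=1/\epsilon$. We may assume $\lambda>0$. The case $\lambda=0$ follows by a limit, since \eqref{eq:cd} remains true when $\lambda$ increases.

\emph{Error equations.} Let $\delta^j_u=\varphi_u(t,x)-\varphi_u(t,z^j)+d_u$. For $u=(i,k)$,
\[
\dot e^j_u=e^j_{u^+}+\delta^j_u-1_{\{j=i\}}L_u(e^i_{i,1}+\nu_i)-\kappa(\Lap e_u)^j .
\]
Put $\zeta^j_u=e^j_u/W_u$ and $\pi^j_u=(e^j_{u^+}+\delta^j_u)/(KW_{u^+})$. Assumption~\ref{as:lip}, \eqref{eq:cb} and \eqref{eq:cd} give
\begin{equation}\label{eq:del}
\|\delta^j_u\|/W_{u^+}\le(\eta+\epsilon)Z+\epsilon\lambda,\qquad\|\pi^j_u\|\le3\epsilon Z+\epsilon\lambda .
\end{equation}

\emph{Change of coordinates.} For measured $v$, let $\xi^j_v=\zeta^j_v$. For the other $v\in\V$, let
\[
\xi^j_v=\frac{e^j_v-\ell_ve^j_{v^-}}{W_v}=\zeta^j_v-r_v\zeta^j_{v^-},\qquad r_v=\frac{KW_{v^+}W_{v^-}}{W_v^2}.
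\]
By \eqref{eq:ca}, $r_v\le\epsilon$, and therefore
\begin{equation}\label{eq:equiv}
(1-\epsilon)Z\le\max_{j,v}\|\xi^j_v\|\le\tfrac32Z .
\end{equation}
For unmeasured $v$, we have $L_v=\ell_vL_{v^-}$, so the output injection cancels. The consensus term keeps its form, because all observers use the same transformation. Stacking over $j$, we get
\[
\dot\xi_v=-(\kappa\Lap+\ell_vI)\xi_v+\ell_v\rho_v,\qquad
\rho^j_v=\pi^j_v-\frac{\delta^j_{v^-}}{W_v}-\Big(1+\frac{\dot\ell_v}{\ell_v^2}\Big)r_v\zeta^j_{v^-}-\frac{\dot W_v}{\ell_vW_v}\xi^j_v .
\]
Thus $\xi_v$ is damped at every observer, including those that do not measure this chain. For measured $v=(i,1)$,
\[
\dot\xi_v=-(\kappa\Lap+\ell_vE_i)\xi_v+\ell_v\rho_v,\qquad
\rho^j_v=\pi^j_v-1_{\{j=i\}}\frac{\nu_i}{W_v}-\frac{\dot W_v}{\ell_vW_v}\xi^j_v .
\]
By \eqref{eq:cc}, both $|\dot\ell_v|/\ell_v^2$ and $|\dot W_v|/(\ell_vW_v)$ are at most $\epsilon$. With \eqref{eq:cd}, \eqref{eq:del} and \eqref{eq:equiv}, this gives
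\[
\|\rho^j_v\|\le
\begin{cases}
(\eta+7\epsilon)Z+\lambda,&v\text{ unmeasured},\\
4\epsilon Z+2\lambda,&v\text{ measured}.
\end{cases}
\]

\emph{Small-gain argument.} Let $B(t)>0$ be the bracket in \eqref{eq:key}. Fix $t'\in[t_1,t_2)$ and let $G=\max_{[t_1,t']}Z/B$. Since $\min_u\omega_u\le\epsilon\ell_v$ for every $v$,
\[
Z(s)\le GB(t)\exp\Big(\epsilon\int_s^t\ell_v\Big),\qquad t_1\le s\le t\le t' .
\]
By Lemma~\ref{lem:cons} with $\ell=0$, the transition matrix for unmeasured $v$ has norm at most $\exp(-\int_s^t\ell_v)$. For measured $v$ we have $\ell_v\le\kappa$, and the norm is at most $2\exp(-c\int_s^t\ell_v)$. Variation of constants now gives, for $t\le t'$,
\[
\|\xi^j_v(t)\|\le
\begin{cases}
\Big(\dfrac32+\dfrac{\eta+7\epsilon}{1-\epsilon}\,G\Big)B(t),&v\text{ unmeasured},\\[8pt]
\Big(\dfrac4c+\dfrac{8\epsilon}{c-\epsilon}\,G\Big)B(t),&v\text{ measured}.
\end{cases}
\]
By \eqref{eq:eps} and \eqref{eq:equiv}, $G\le8/c+\frac{1+\eta}2G$. Since $t'$ is arbitrary, \eqref{eq:key} holds with $C=16/(c(1-\eta))$.\hfill$\square$

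\end{document}
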